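# Exact Dynamics of Reweighted Least Squares without Sample Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Iteratively reweighted least squares (IRLS), linear recursive feature machines and alternating minimization for diagonal networks solve a sequence of ridge problems, each weighted according to the earlier solutions. Exact high-dimensional descriptions of these methods have assumed a fresh sample at every step. We determine their dynamics when one Gaussian sample is reused throughout.

Our main tool is an adaptive form of the convex Gaussian min–max theorem. Consider any $T$ smooth, strongly convex–concave problems that share an $n\times d$ Gaussian matrix, each chosen arbitrarily from the previous solutions. Their solutions coincide exactly with those of a recursion driven by $2T$ random vectors, whose joint law is within Rényi divergence $20T^2\log(n+d)$ of the standard Gaussian. The bound involves no condition number or Lipschitz constant.

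For coordinatewise reweighting with $d\asymp n$, we obtain a scalar recursion with memory that describes any fixed number of iterates up to error $\widetilde O(n^{-1/2})$. For smoothed $\ell_p$ IRLS with $p$ above a threshold smaller than one, the description is asymptotically exact uniformly over all iterations.

## 1 Introduction

A simple way to learn features is to fit a linear model, penalize less the directions that the fit used, and fit again. This loop underlies IRLS for sparse recovery (Chartrand and Yin, 2008; Daubechies et al., 2010) and linear recursive feature machines, or lin-RFMs (Radhakrishnan et al., 2025). Comparing reweighting rules, or deciding when to stop, requires the error of each iterate with its exact constant.

Kaushik, Romberg and Muthukumar (2024) computed this error when the sample size $n$ is proportional to the dimension $d$. They assume that each iteration draws an independent batch, and they leave the single-sample case open. On a single sample, the weights depend on the design to which they are applied. When $d\asymp n$, this dependence matters at leading order.

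Three questions arise.

1. **The cost of reuse:** *What do the solutions of several adaptively chosen convex programs reveal about their common design matrix?*
2. **Exact dynamics:** *Which deterministic recursion describes reweighting on one sample?*
3. **Accuracy:** *How closely, and for how long, do the iterates follow that recursion?*

**Main contributions.**

1. **An adaptive Gaussian min–max theorem.** Theorem 1 replaces the design by two nearly Gaussian vectors per step and bounds the resulting likelihood ratio. It holds for all $n,d\ge2$ and allows discontinuous, non-separable and arbitrarily ill-conditioned updates. When $d\asymp n$, it remains informative for $o(\sqrt{n/\log n})$ steps.
2. **Exact dynamics.** Proposition 3 constructs the population recursion for coordinatewise rules. Reuse correlates the effective noise across iterations and adds a memory term that is linear in the past errors.
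3. **Finite-sample and all-time guarantees.** Theorem 4 shows that the iterates follow this recursion at rate $n^{-1/2}$, up to logarithms. This resolves the single-sample problem for smoothed IRLS with any exponent $p<2$, for diagonal lin-RFM, and for alternating minimization. Corollary 5 removes the restriction to a fixed horizon for convex and mildly nonconvex IRLS.

**Relation to earlier work.** The convex Gaussian min–max theorem compares the optimal *value* of one saddle problem with that of an auxiliary problem (Gordon, 1988; Stojnic, 2013; Thrampoulidis et al., 2015). Statements about the optimizer then need a quantitative growth condition. Chandrasekher et al. (2023) and Kaushik et al. (2024) apply the theorem iteratively by resampling. Theorem 1 compares the laws of the optimizers directly.

For algorithms that only multiply by the design, reuse is handled by Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011). Li and Wei (2022) obtain Gaussian decompositions of approximate message passing over polynomially many steps. Corollary 2 is a counterpart for algorithms that solve a convex program at every step.

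The closest work is that of Celentano, Cheng, Pananjady and Verchand (2025). They combine conditioning with a sequential Gordon inequality to derive a state evolution for saddle-point updates. That combination, and the construction of the limit in a Hilbert space, are theirs. Their analysis uses quantitative regularity of the updates. The standard reweighting rules have unbounded weights, so their penalties have no uniform strong convexity. Our comparison identifies the conditional law of the design exactly, which makes its constants universal.

Cui and Lu (2026) analyze two successive empirical risk minimizations on one sample. Okajima and Takahashi (2025) study alternating minimization with the replica method. Cheng, Kiani, Lu and Radhakrishnan (2026) control multi-output lin-RFM uniformly in time when $d/n$ is small, by separating a finite initial phase from a contracting tail. Corollary 5 uses the same separation. Our change of variables is of Kac–Rice type, as used for a single empirical risk by Asgari, Montanari and Saeed (2025).

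**Organization.** Section 2 defines the algorithms, and Section 3 states the comparison theorem. Section 4 derives the population dynamics, and Section 5 gives the guarantees for the empirical iterates. The appendices contain the remaining proofs.

## 2 Reweighted least squares on one sample

Throughout, $X\in\mathbb R^{n\times d}$ has independent $N(0,1)$ entries, $n,d\ge2$, $N:=n+d$, and $|\cdot|$ is the Euclidean norm. Put $\Phi=X/\sqrt n$ and $y=\Phi\theta^*+\xi$, with $(\theta^*,\xi)$ independent of $X$. Fix $\lambda>0$. Given a weight matrix $D_t\succ0$ computed from the earlier steps, the algorithm sets

$$\theta_t=\arg\min_\theta\ |y-\Phi\theta|^2+\lambda\,\theta^\top D_t^{-1}\theta .$$

An equivalent form, which also makes sense for singular weights, is

$$u_t=-(\lambda I+\Phi D_t\Phi^\top)^{-1}y,\qquad v_t=-\Phi^\top u_t,\qquad \theta_t=D_tv_t. \tag{1}$$

**Examples.** Let $\epsilon>0$ and $p<2$.

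- Smoothed IRLS and diagonal lin-RFM use $D_{t+1}=\operatorname{diag}(\theta_t^2+\epsilon)^{1-p/2}$.
- Alternating ridge minimization over the two factors of a diagonal linear network uses $D_{t+1}=D_t\operatorname{diag}(v_t^2)$.
- In matrix sensing, $\theta$ is a matrix, and lin-RFM takes $D_{t+1}$ to be right multiplication by $(\theta_t^\top\theta_t+\epsilon I)^{1-p/2}$.

**Reweighting as a sequence of saddle problems.** An *adaptive saddle algorithm* computes, for $t=1,\dots,T$, the saddle point $z_t=(w_t,u_t)$ of

$$\min_{w\in\mathbb R^d}\max_{u\in\mathbb R^n}\ u^\top Xw+\psi_t(w,u). \tag{2}$$

The function $\psi_t$ is selected from $z_1,\dots,z_{t-1}$ by any Borel rule. It must be $C^2$, with $\nabla^2_{ww}\psi_t\succeq cI$ and $\nabla^2_{uu}\psi_t\preceq-cI$ for some $c>0$. This $c$ may depend on $n,d,t$ and the history.

Conditionally on $(\theta^*,\xi)$, recursion (1) with $D_t\succ0$ is such an algorithm. Take $w=\theta-\theta^*$ and

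$$\psi_t(w,u)=\sqrt n\left[\tfrac12(\theta^*+w)^\top D_t^{-1}(\theta^*+w)-u^\top\xi-\tfrac\lambda2|u|^2\right].$$

The definition also allows the loss or the sample weights to change between steps. A design covariance can be absorbed into $\psi_t$ by a linear change of $w$.

## 3 An adaptive Gaussian min–max theorem

Let $P_t$ project onto $\operatorname{span}(w_1,\dots,w_t)^\perp$, and let $Q_t$ project onto $\operatorname{span}(u_1,\dots,u_t)^\perp$. With the convention $0/0=0$, define

$$\hat w_t=\frac{P_{t-1}w_t}{|P_{t-1}w_t|},\qquad \hat u_t=\frac{Q_{t-1}u_t}{|Q_{t-1}u_t|}.$$

**The surrogate recursion.** The surrogate uses the same selection rule but never sees $X$. Its input is $\omega=(\omega_1,\dots,\omega_T)$, where $\omega_t=(g_t,h_t)\in\mathbb R^d\times\mathbb R^n$. Start with $X_0=0$. At step $t$, put $g=P_{t-1}g_t$ and $h=Q_{t-1}h_t$, and let $z_t$ be the saddle point of

$$\min_{g^\top w\ge0}\ \max_{h^\top u\ge0}\quad u^\top X_{t-1}w+|P_{t-1}w|\,h^\top u-|Q_{t-1}u|\,g^\top w+\psi_t(w,u). \tag{3}$$

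The objective is strongly convex–concave on these half-spaces, so the saddle point exists and is unique. Then set

$$X_t=X_{t-1}+h\hat w_t^\top-\hat u_tg^\top. \tag{4}$$

We write $\Gamma$ for standard Gaussian measure.

**Theorem 1 (Adaptive comparison).** *Consider any adaptive saddle algorithm with $T\le\min(n,d)$. On an extension of the probability space there is a random input $\omega$ with the following properties.*

1. *Almost surely, the surrogate driven by $\omega$ produces exactly the iterates of (2), and $X_t=X-Q_tXP_t$ for every $t\le T$.*
2. *The law of $\omega$ has a density $L$ with respect to $\Gamma$, and $\int L^2\,d\Gamma\le N^{20T^2}$. If $T=1$, then $L(\omega)\le\sqrt{4\pi}\,|\omega|$.*

By Cauchy–Schwarz, every Borel set $\mathcal E$ satisfies

$$\mathbb P(\omega\in\mathcal E)\le N^{10T^2}\,\Gamma(\mathcal E)^{1/2}. \tag{5}$$

Thus any property that fails for the Gaussian surrogate with probability $e^{-\Omega(N)}$ holds for the real algorithm with high probability, provided $T=o(\sqrt{N/\log N})$.

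**From exact solves to Gaussian vectors.** Multiplying $X$ by a vector chosen in advance leaves the rest of $X$ Gaussian. In (2), the whole matrix determines the vectors, and the unexplored block is no longer Gaussian. We show that its law is a Gaussian tilted by a product of Jacobian determinants. Each determinant, divided by its mean, has $q$th moment at most $N^{2q^2}$, whatever the Hessian of $\psi_t$. The mean itself is an integral of selected terms of the Jacobian of (3), and the omitted terms are nonnegative. Appendix A gives the proof.

**Corollary 2 (Gaussian decomposition over long horizons).** *There are independent standard Gaussian vectors $g'_t,h'_t$ and a random variable $\eta$ with $\mathbb E\eta^2\le40T^2\log N$ such that, for all $t\le T$,*

$$\Big|P_t\Big(X^\top u_t+\sum_{s\le t}(\hat u_s^\top u_t)g'_s\Big)\Big|\le\eta|u_t|,\qquad \Big|Q_t\Big(Xw_t-\sum_{s\le t}(\hat w_s^\top w_t)h'_s\Big)\Big|\le\eta|w_t|.$$

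*Proof.* By Jensen's inequality, the relative entropy of $\omega$ with respect to $\Gamma$ is at most $20T^2\log N$. Talagrand's (1996) inequality $W_2^2(\mu,\Gamma)\le2\operatorname{KL}(\mu\|\Gamma)$ gives a coupling with $\omega'\sim\Gamma$ for which $\eta=|\omega-\omega'|$ has the stated second moment.

Theorem 1 gives $X^\top u_t=X_t^\top u_t$. By (4), $P_tX^\top u_t=-P_t\sum_{s\le t}(\hat u_s^\top u_t)g_s$. Cauchy–Schwarz proves the first bound, and the second is symmetric. ∎

For $T\ll d$, the first Gaussian sum has norm about $\sqrt d\,|u_t|$. Hence, for every reweighting rule with $D_t\succ0$, including matrix lin-RFM, $D_t^{-1}\theta_t$ is a combination of Gaussian vectors and of the errors $\theta_s-\theta^*$, $s\le t$. Relative to the Gaussian part, the remainder is $O_{\mathbb P}(T\sqrt{\log N/d})$.

## 4 Exact population dynamics

We now specialize to coordinatewise rules.

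- **(A1)** $d=\lfloor\kappa n\rfloor$ for a fixed $\kappa>0$. The entries of $\theta^*$ and $\xi$ are independent copies of sub-Gaussian variables $\Theta^*$ and $\Xi$, which are not both almost surely zero.
- **(A2)** $D_t$ is diagonal, with entries $\mathcal D_t(v_{1,i},\dots,v_{t-1,i})$. Here $\mathcal D_1$ is a positive constant. Each $\mathcal D_t\ge0$ is positive almost everywhere and satisfies $|\mathcal D_t(x)-\mathcal D_t(x')|\le C_t(1+|x|+|x'|)^{C_t}|x-x'|$.
- **(A3)** For $t\ge2$ and almost every value of its other arguments, $\mathcal D_t$ is not a ratio of two affine functions of its last argument.

Condition (A3) rules out steps that merely repeat earlier ones. The first two examples in Section 2 satisfy (A2). They also satisfy (A3), being even and nonconstant in the last argument.

Write $\langle x,x'\rangle=x^\top x'/n$ on both $\mathbb R^d$ and $\mathbb R^n$, with norm $\|\cdot\|$. Abbreviate $P=P_{t-1}$, $Q=Q_{t-1}$ and $M=X_{t-1}/\sqrt n$. Substituting $X^\top u_t=X_t^\top u_t$ and $Xw_t=X_tw_t$ into (1) gives

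$$\begin{aligned}
v_t&=-M^\top u_t-\frac{\langle h,u_t\rangle}{\|Pw_t\|}Pw_t+\|Qu_t\|\,g,\\
\lambda u_t&=Mw_t-\xi-\frac{\langle g,w_t\rangle}{\|Qu_t\|}Qu_t+\|Pw_t\|\,h,\\
\theta^*+w_t&=D_tv_t .
\end{aligned} \tag{6}$$

The population recursion solves these equations with scalar random variables in place of vectors. Let $G_t,H_t$ be standard normal, with all of $\Theta^*,\Xi,G_1,H_1,\dots$ independent. Functions of $(\Theta^*,G_1,G_2,\dots)$ carry the inner product $\kappa\,\mathbb E[AB]$. Functions of $(\Xi,H_1,H_2,\dots)$ carry $\mathbb E[AB]$.

Start with $\mathsf M_0=0$. At step $t$, let $\mathsf P$ and $\mathsf Q$ project off the spans of the earlier $W_s$ and $U_s$, respectively. Put $\mathsf M=\mathsf M_{t-1}$ and $\mathsf D_t=\mathcal D_t(V_1,\dots,V_{t-1})$. Define $a_t,r_t>0$ by

$$r_t=\kappa\,\mathbb E\frac{\mathsf D_t}{1+a_t\mathsf D_t},\qquad a_t(\lambda+r_t)=1. \tag{7}$$

Next solve

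$$\begin{aligned}
V_t&=-\mathsf M^*U_t-a_t\mathsf PW_t+\tau_tG_t,\\
\lambda U_t&=\mathsf MW_t-\Xi-r_t\mathsf QU_t+\sigma_tH_t,\\
\Theta^*+W_t&=\mathsf D_tV_t,
\end{aligned} \tag{8}$$

subject to $\sigma_t=\|\mathsf PW_t\|$ and $\tau_t=\|\mathsf QU_t\|$. Finally, set $\Theta_t=\Theta^*+W_t$, $\hat W_t=\mathsf PW_t/\sigma_t$, $\hat U_t=\mathsf QU_t/\tau_t$, and

$$\mathsf M_t=\mathsf M+H_t\langle\hat W_t,\cdot\rangle-\hat U_t\langle G_t,\cdot\rangle .$$

**Proposition 3 (Population path).** *Under (A1)–(A3), each step has a unique solution, and $\sigma_t,\tau_t>0$. For each $T$, there are a lower triangular matrix $A$ with $A_{tt}=a_t$ and a vector $Z\sim N(0,\Sigma)$, independent of $\Theta^*$, such that*

$$\boxed{\ \Theta_t=\frac{\mathsf D_t}{1+a_t\mathsf D_t}\Big(a_t\Theta^*+Z_t-\sum_{s<t}A_{ts}(\Theta_s-\Theta^*)\Big).\ } \tag{9}$$

*With $W=(W_1,\dots,W_T)^\top$, these satisfy*

$$\Sigma=A\big(\kappa\,\mathbb E[WW^\top]+\mathbb E[\Xi^2]\mathbf 1\mathbf 1^\top\big)A^\top,\qquad \kappa\,\mathbb E[WZ^\top]=(A^{-1}-\lambda I)\Sigma. \tag{10}$$

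*Proof.* We argue by induction and drop the index $t$ where possible. The function $a\mapsto\lambda a+\kappa\mathbb E[a\mathsf D/(1+a\mathsf D)]$ increases strictly and continuously from $0$ to $\infty$. Hence (7) has a unique solution.

*The linear system.* Fix $\sigma,\tau$ and put $m=-\mathsf M^*U+a(I-\mathsf P)W$. Then (8) reads

$$W=\frac{\mathsf D(m+\tau G_t)-\Theta^*}{1+a\mathsf D},\quad V=\frac{m+\tau G_t+a\Theta^*}{1+a\mathsf D},\quad U=a\big(\mathsf MW+r(I-\mathsf Q)U-\Xi+\sigma H_t\big). \tag{11}$$

The right sides depend on $(W,U)$ through a bounded operator of finite rank. Existence therefore follows from uniqueness for the homogeneous system. A homogeneous solution satisfies

$$0\le\langle V,\mathsf DV\rangle=\langle V,W\rangle=-\lambda\|U\|^2-r\|\mathsf QU\|^2-a\|\mathsf PW\|^2 .$$

Thus $U=0$ and $\mathsf PW=0$, which give $V=0$ and $W=0$.

*The variances.* Let $(W^0,U^0)$ be the solution for $\sigma=\tau=0$. By (11), it involves only Gaussians with index below $t$. The general solution is

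$$W=W^0+\frac{\tau\mathsf D}{1+a\mathsf D}G_t,\qquad U=U^0+a\sigma H_t .$$

The conditions on $\sigma$ and $\tau$ become

$$\sigma^2=\|\mathsf PW^0\|^2+\tau^2\kappa\,\mathbb E\frac{\mathsf D^2}{(1+a\mathsf D)^2},\qquad \tau^2=\|\mathsf QU^0\|^2+a^2\sigma^2 .$$

The two coefficients are positive, and their product is at most $ar<1$. So there is exactly one nonnegative solution, and $\sigma,\tau$ can vanish only together. Moreover,

$$\langle G_t,W_t\rangle=r_t\tau_t,\qquad\langle H_t,U_t\rangle=a_t\sigma_t. \tag{12}$$

For every completed step $s$, equations (8) and (12) give

$$V_s=-\mathsf M_k^*U_s,\qquad \lambda U_s+\Xi=\mathsf M_kW_s \tag{13}$$

at $k=s$. Later increments of $\mathsf M_k$ annihilate $W_s$, and their adjoints annihilate $U_s$. Thus (13) holds for all $k\ge s$.

*Positivity.* Suppose $\sigma_t=\tau_t=0$. Then $W_t=\sum_{s<t}c_sW_s$ and $U_t=\sum_{s<t}c'_sU_s$ for some constants. By (8) and (13),

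$$\Theta^*+\sum_{s<t}c_s(\mathsf D_sV_s-\Theta^*)=\mathsf D_t\sum_{s<t}c'_sV_s .$$

Given $\Theta^*$, the vector $(V_1,\dots,V_{t-1})$ has a positive density, by (11). By continuity, the display is therefore an identity in these variables. Its left side is affine in $V_{t-1}$, so (A3) forces $c'=0$. Reading off the coefficients of $V_{t-1},\dots,V_1$ in turn gives $c=0$, and then $\Theta^*=0$. Now $W_t=U_t=0$, so (8) gives $\Xi=0$. This contradicts (A1).

*The closed form.* Let $Z_t=\sum_{s\le t}\langle\hat U_s,U_t\rangle G_s$, so that $\Sigma_{st}=\langle U_s,U_t\rangle$. Define lower triangular matrices $A,R,B$ by

$$(AW)_t=\sum_{s\le t}\langle H_s,U_t\rangle\hat W_s,\qquad (RU)_t=\sum_{s\le t}\langle G_s,W_t\rangle\hat U_s,\qquad W=B\hat W .$$

By (12), $A_{tt}=a_t$ and $R_{tt}=r_t$. Equation (13) becomes $V=Z-AW$ and $(\lambda I+R)U=BH-\Xi\mathbf 1$. The first identity gives (9). Taking inner products of the second with the $H_s$ gives $A=(\lambda I+R)^{-1}$, and its Gram matrix gives the formula for $\Sigma$. The definitions of $Z$ and $R$ give $\kappa\mathbb E[WZ^\top]=R\Sigma$. ∎

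**Comparison with fresh batches.** Up to normalization, the recursion of Kaushik et al. (2024) is (9) without the memory sum. Its $Z_t$ are independent, with variance $a_t^2(\kappa\mathbb EW_t^2+\mathbb E\Xi^2)$. The equation for $a_t$ has the same form in both settings.

## 5 Finite-sample and all-time guarantees

Call $\varphi$ *pseudo-Lipschitz* if $|\varphi(x)-\varphi(x')|\le C(1+|x|+|x'|)|x-x'|$ for some $C$.

**Theorem 4 (Dynamics on one sample).** *Assume (A1)–(A3). Fix $T$ and a pseudo-Lipschitz function $\varphi:\mathbb R^{T+1}\to\mathbb R$. There is a constant $C$ such that, for all large $n$, with probability at least $1-n^{-10}$,*

$$\Big|\frac1d\sum_{i=1}^d\varphi(\theta_i^*,\theta_{1,i},\dots,\theta_{T,i})-\mathbb E\varphi(\Theta^*,\Theta_1,\dots,\Theta_T)\Big|\le\frac{(\log n)^C}{\sqrt n}.$$

In particular, the excess prediction risk $|\theta_t-\theta^*|^2/n$ equals $\kappa\mathbb E(\Theta_t-\Theta^*)^2+\widetilde O(n^{-1/2})$.

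**Unbounded weights.** When $d>n$ and some weights are large, neither the loss nor the penalty is uniformly strongly convex. The surrogate supplies the missing curvature: its term $|Pw|\,h^\top u$ is curved in all but $t$ directions. On those directions, the law of large numbers shows that the penalty suffices.

**Corollary 5 (All iterations).** *Assume (A1), let $D_1$ be a fixed positive multiple of $I$, and let $D_{t+1}=\operatorname{diag}(\theta_t^2+\epsilon)^{1-p/2}$. There is $p_0<1$, depending only on $\kappa,\lambda,\epsilon,D_1$ and the laws of $\Theta^*$ and $\Xi$, such that for every $p\in(p_0,2)$ and every pseudo-Lipschitz $\varphi$,*

$$\sup_{t\ge1}\Big|\frac1d\sum_{i=1}^d\varphi(\theta_i^*,\theta_{t,i})-\mathbb E\varphi(\Theta^*,\Theta_t)\Big|\longrightarrow0\quad\text{in probability.}$$

*Moreover, $\Theta_t$ converges geometrically in $L^2$.*

Both results are proved in Appendix B.

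## 6 Discussion

Adaptivity changes the law of the surrogate's Gaussian inputs by a relative entropy of at most $O(T^2\log N)$. For reweighted least squares, this reduces a problem with a reused design to a scalar recursion. Three questions remain.

1. **Other designs.** The likelihood-ratio calculation uses Gaussianity. We have not proved that Theorem 4 is universal.
2. **Longer horizons.** We do not know whether the factor $T^2$ in Theorem 1 is necessary. The constants in Theorem 4 depend on $T$, and Corollary 5 has no rate in $n$.
3. **Strongly nonconvex penalties.** Theorem 4 covers every $p<2$, but Corollary 5 needs $p>p_0$. For smaller $p$, it is open whether the limits in $n$ and $t$ commute.

## Appendix A. Proof of the adaptive comparison

**Roadmap.** Section A.1 computes the mean of the relevant Jacobian and bounds its moments. Section A.2 constructs $\omega_t$. Section A.3 finds its law when the unexplored block of $X$ is Gaussian. Section A.4 multiplies the resulting likelihood ratios.

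For $E\in\mathbb R^{n\times d}$, write

$$\operatorname{sk}(E)=\begin{pmatrix}0&E^\top\\-E&0\end{pmatrix},\qquad F_t=(\nabla_w\psi_t,-\nabla_u\psi_t),\qquad J_t(z,E)=\det\big(\nabla F_t(z)+\operatorname{sk}(E)\big).$$

The map $z\mapsto F_t(z)+\operatorname{sk}(X)z$ is $C^1$ and strongly monotone. It is therefore a diffeomorphism of $\mathbb R^N$, with Jacobian $J_t(z,X)>0$. Its unique zero is $z_t$. Below, $\widetilde X$ denotes an independent standard Gaussian matrix.

### A.1 Two determinant estimates

Fix orthogonal projectors $P$ on $\mathbb R^d$ and $Q$ on $\mathbb R^n$. Fix also a matrix

$$\mathcal L=\begin{pmatrix}A&E^\top\\-E&B\end{pmatrix},\qquad A,B\succ0 .$$

Set $J=\det(\mathcal L+\operatorname{sk}(Q\widetilde XP))$. Let $k_j$ be the coefficient of $\alpha^j\beta^j$ in $\det(\mathcal L+\operatorname{diag}(\alpha P,\beta Q))$, and put $k(x)=\sum_jk_jx^j$.

**Lemma 6 (Mean Jacobian).** *We have $k_j\ge0$ and $k_0>0$. For $\alpha,\beta\ge0$,*

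$$k(\alpha\beta)\le\det\big(\mathcal L+\operatorname{diag}(\alpha P,\beta Q)\big),\qquad \mathbb EJ=\int_0^\infty k(x)e^{-x}dx .$$

*Proof.* Use orthonormal bases in which $P$ and $Q$ are diagonal. Let $S$ and $S'$ range over sets of basis vectors in their respective ranges. Let $m(S,S')$ be the principal minor of $\mathcal L$ with $S\cup S'$ deleted. It is positive because $\mathcal L+\mathcal L^\top\succ0$. The expansion

$$\det\big(\mathcal L+\operatorname{diag}(\alpha P,\beta Q)\big)=\sum_{S,S'}\alpha^{|S|}\beta^{|S'|}m(S,S')$$

proves everything except the formula for $\mathbb EJ$.

Expand $J$ into minors of $\operatorname{sk}(Q\widetilde XP)$ times complementary minors of $\mathcal L$. Up to sign, each nonzero minor of $\operatorname{sk}(Q\widetilde XP)$ is a product of two minors of $\widetilde X$. Distinct minors of $\widetilde X$ are orthogonal in $L^2$. Hence only the principal minors with $|S|=|S'|$ contribute to the mean. Each equals $\det(\widetilde X_{S'S})^2$, which has mean $|S|!$. Thus $\mathbb EJ=\sum_jj!\,k_j$. ∎

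**Lemma 7 (Universal moments).** *For every integer $q\ge1$, $\ \mathbb E(J/\mathbb EJ)^q\le N^{2q^2}$.*

*Proof.* We first treat $f=\det(\operatorname{diag}(\zeta_1,\dots,\zeta_m)+G)$, where $G$ is an $m\times m$ standard Gaussian matrix and $1\le m<N$.

Let $K$ be a $2q\times2q$ complex skew-symmetric matrix whose entries above the diagonal are independent standard complex Gaussians. By Youla's (1961) normal form, $K=USU^\top$, where $U$ is unitary and $S$ is a direct sum of real blocks $\left(\begin{smallmatrix}0&s_a\\-s_a&0\end{smallmatrix}\right)$, $a\le q$. We claim that

$$\mathbb Ef^{2q}=\mathbb E\prod_{a=1}^q\pi(s_a^2),\qquad \pi(x):=\prod_{i=1}^m(\zeta_i^2+x). \tag{14}$$

Dualities of this kind are well known in random matrix theory (see Forrester, 2025). We include a derivation.

Take anticommuting generators $\bar\chi_i^a,\chi_i^a$ for $i\le m$ and $a\le2q$. For any $m\times m$ matrix $C$, the number $(\det C)^{2q}$ is the coefficient of $\prod_{i,a}\bar\chi_i^a\chi_i^a$ in $\exp(\sum_{i,j,a}C_{ij}\bar\chi_i^a\chi_j^a)$. Put $\bar b_{ac}=\sum_i\bar\chi_i^a\bar\chi_i^c$ and $b_{ac}=\sum_i\chi_i^a\chi_i^c$. Even elements commute, so Gaussian integration gives

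$$\mathbb E\exp\Big(\sum_{i,j,a}G_{ij}\bar\chi_i^a\chi_j^a\Big)=\exp\Big(-\sum_{a<c}\bar b_{ac}b_{ac}\Big)=\mathbb E\exp\Big(\sum_{a<c}(K_{ac}\bar b_{ac}-\overline{K_{ac}}\,b_{ac})\Big).$$

For fixed $K$, the full exponent is now a sum over $i$ of

$$\zeta_i\bar\chi_i^\top\chi_i+\tfrac12\bar\chi_i^\top K\bar\chi_i-\tfrac12\chi_i^\top\overline K\chi_i .$$

Pass to the generators $U^\top\bar\chi_i$ and $U^*\chi_i$. This preserves $\bar\chi_i^\top\chi_i$ and the top monomial, and it replaces $K$ by $S$. The coefficient of $\bar\chi^1\chi^1\bar\chi^2\chi^2$ in

$$\exp\big(\zeta(\bar\chi^1\chi^1+\bar\chi^2\chi^2)+s\bar\chi^1\bar\chi^2-s\chi^1\chi^2\big)$$

is $\zeta^2+s^2$. Multiplying over all blocks and all $i$ proves (14).

Write $\pi(x)=\sum_{j\le m}\pi_jx^j$, where $\pi_j\ge0$. The case $q=1$ gives $\mathbb Ef^2=\sum_j\pi_jj!$. With $\vartheta=m/(m+1)$, we have $x^j\le j!\,\vartheta^{-m}e^{\vartheta x}\le e\,j!\,e^{\vartheta x}$ for $x\ge0$ and $j\le m$. Hence $\pi(x)\le e\,e^{\vartheta x}\,\mathbb Ef^2$.

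Also, $\sum_as_a^2=\sum_{a<c}|K_{ac}|^2$ is a sum of $q(2q-1)$ independent unit exponentials. Therefore

$$\|f^2\|_{L^q}\le e(m+1)^{2q-1}\,\mathbb Ef^2\le N^{2q}\,\mathbb Ef^2. \tag{15}$$

Next consider $f=\det(C_0+C_1\widetilde XC_2)$ with arbitrary fixed matrices. If $C_0$ is invertible, then $f=\det C_0\cdot\det(I+\widetilde XC_2C_0^{-1}C_1)$. Take a singular value decomposition of $C_2C_0^{-1}C_1$ and use rotational invariance. This shows that $f$ is constant or is distributed as a multiple of a determinant of the preceding form, with $m\le\min(n,d)$. So (15) holds. It extends to singular $C_0$ by continuity.

Finally, $J=\det A\,\det B\,\det(I+RR^\top)$ with $R=B^{-1/2}(E+Q\widetilde XP)A^{-1/2}$. By Cauchy–Binet, the last determinant is the sum of the squares of all minors of $R$. Each minor satisfies (15). Minkowski's inequality gives $\|J\|_{L^q}\le N^{2q}\,\mathbb EJ$. ∎

### A.2 Construction of the driving vectors

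Given $\omega_1,\dots,\omega_t$, let $\gamma_t$ be the law of $X_t+Q_t\widetilde XP_t$. By (4), $Q_tX_tP_t=0$.

In this subsection and the next, fix the history and suppose that $X\sim\gamma_{t-1}$. Write $P=P_{t-1}$ and $Q=Q_{t-1}$. Both are nonzero because $t\le\min(n,d)$.

Call the step *idle* if the solution of $F_t(z)+\operatorname{sk}(X_{t-1})z=0$ has $Pw=0$ and $Qu=0$. That point then solves (2) for every $X$ in the support of $\gamma_{t-1}$. It also solves (3) for every $\omega_t$. In an idle step, we draw $\omega_t\sim\Gamma$ independently, and $X_t,P_t,Q_t$ do not change.

If the step is not idle, then $Pw_t\ne0$ and $Qu_t\ne0$ almost surely. To see this, suppose $Pw_t=0$. Then $z_t$ is the saddle point $z^\circ$ of $u^\top X_{t-1}w+\psi_t$ over $\ker P\times\mathbb R^n$, which is deterministic. Stationarity in $w$ forces $PX^\top Qu^\circ$ to equal a deterministic vector. If $Qu^\circ\ne0$, this has probability zero. If $Qu^\circ=0$, the step is idle. The case $Qu_t=0$ is symmetric.

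In a non-idle step, set $X_t=X-Q_tXP_t$. Let $k$ be the polynomial of Section A.1 for $\mathcal L=\nabla F_t(z_t)+\operatorname{sk}(X_t)$ and the projectors $P_t,Q_t$. Put

$$\bar J_t=\int_0^\infty k(x)e^{-x}dx,\qquad c=\hat u_t^\top X\hat w_t .$$

Using independent randomness, draw $x>0$ with density $k(x)e^{-x}/\bar J_t$. Let $\mu,\nu>0$ be the unique numbers with $\mu-\nu=c$ and $\mu\nu=x$. Define

$$h=\mu\hat u_t+Q_tX\hat w_t,\qquad g=\nu\hat w_t-P_tX^\top\hat u_t. \tag{16}$$

To obtain $\omega_t=(g_t,h_t)$, add independent standard Gaussian components in $\ker P$ and $\ker Q$.

Since $P=P_t+\hat w_t\hat w_t^\top$ and $Q=Q_t+\hat u_t\hat u_t^\top$,

$$X_t-X_{t-1}=QXP-Q_tXP_t=h\hat w_t^\top-\hat u_tg^\top .$$

This is (4). At $z_t$, the function $|Pw|h^\top u-|Qu|g^\top w$ has gradient $(X_t-X_{t-1})^\top u_t$ in $w$ and $(X_t-X_{t-1})w_t$ in $u$. Since $\operatorname{sk}(X_t)z_t=\operatorname{sk}(X)z_t$, the point $z_t$ is stationary for (3). It is feasible because $\mu,\nu>0$. Hence it is the surrogate's saddle point.

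### A.3 The law of one step

Set $Y_t=J_t(z_t,X)/\bar J_t$ in a non-idle step and $Y_t=1$ in an idle step. This is a function of $(\omega_1,\dots,\omega_t,X)$. Lemmas 6 and 7 give

$$\int Y_t\,d\gamma_t=1,\qquad\int Y_t^q\,d\gamma_t\le N^{2q^2}. \tag{17}$$

**Lemma 8 (One-step law).** *If $X\sim\gamma_{t-1}$, the joint law of $(\omega_t,X)$ is $\Pi_t(d\omega_t)\,Y_t\,\gamma_t(dX)$. Here $\Pi_t$ is a probability measure with $d\Pi_t/d\Gamma\le\sqrt{4\pi}\,|\omega_t|$ if the step is not idle, and $\Pi_t=\Gamma$ if it is idle.*

*Proof.* Only the non-idle case needs proof. We first perturb the equation. Let $b\sim N(0,\varepsilon^2I_N)$ be independent of $X$, with density $\rho$. Let $z$ solve $F_t(z)+\operatorname{sk}(X)z=b$, and carry out construction (16) at $z$.

Changing variables from $b$ to $z$, the joint law of $(z,X)$ is

$$\rho\big(F_t(z)+\operatorname{sk}(X)z\big)\,J_t(z,X)\;dz\,\gamma_{t-1}(dX). \tag{18}$$

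For almost every fixed $z$, the matrix $QXP$ splits under $\gamma_{t-1}$ into four independent standard Gaussian pieces:

$$c,\qquad Q_tX\hat w_t,\qquad P_tX^\top\hat u_t,\qquad Q_tXP_t .$$

The first three determine $X_t$. The factor $\rho$ in (18) does not depend on the fourth. Hence the conditional law of $X$ given $(z,X_t)$ is $Y_t\gamma_t$. Conditioning also on $\omega_t$ changes nothing, since $\omega_t$ is generated from $(z,X_t)$ and independent randomness.

*The density of $(g,h)$.* Integrating out the fourth piece replaces $J_t$ by $\bar J_t$. Drawing $x$ then replaces $\bar J_t$ by $k(x)e^{-x}dx$. Let $\phi$ denote the standard Gaussian density on the relevant space. Since $c^2+2x=\mu^2+\nu^2$ and $dc\,dx=(\mu+\nu)\,d\mu\,d\nu$,

$$\phi(c)e^{-x}\,dc\,dx=\sqrt{2\pi}\,(\mu+\nu)\,\phi(\mu)\phi(\nu)\,d\mu\,d\nu .$$

Thus $(z,g,h)$ has density

$$\sqrt{2\pi}\,(\mu+\nu)\,\phi(g)\phi(h)\,\rho(\mathcal B(z))\,k(\mu\nu)\,\mathbf 1\{z\in\mathcal O\}. \tag{19}$$

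Here $\mathcal O=\{g^\top w>0,\ h^\top u>0\}$ and $\mathcal B(z)=F_t(z)+\operatorname{sk}(X_t)z$, with $X_t$ given by (4) as a function of $(z,g,h)$.

Now fix $(g,h)$. The map $\mathcal B$ is $(\nabla_w,-\nabla_u)$ applied to the objective in (3). It is strongly monotone on the convex set $\mathcal O$, and hence injective there. Differentiating gives

$$\nabla\mathcal B=\nabla F_t+\operatorname{sk}(X_t)+\operatorname{diag}(\alpha P_t,\beta Q_t),\qquad \alpha=\mu\frac{|Qu|}{|Pw|},\quad\beta=\nu\frac{|Pw|}{|Qu|}.$$

Since $\alpha\beta=\mu\nu$, Lemma 6 yields $k(\mu\nu)\le\det\nabla\mathcal B$. Injectivity gives $\int_{\mathcal O}\rho(\mathcal B)\det\nabla\mathcal B\,dz\le1$. Finally, $\mu+\nu\le\sqrt2\,|\omega_t|$. Integrating (19) over $z$ proves the density bound.

*Removing the perturbation.* Write $b=\varepsilon b_0$, and generate $x$ from a fixed uniform variable by its quantile function. Almost surely $Pw_t$ and $Qu_t$ are nonzero, so every constructed quantity converges almost surely as $\varepsilon\to0$. The density bound passes to the limit on nonnegative continuous test functions with compact support.

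The conditional law is expressed by the identity

$$\mathbb Ef(\omega_t,X)=\mathbb E\big[f(\omega_t,X')\,J_t(z,X')/\bar J_t\big],\qquad X'=X_t+Q_t\widetilde XP_t,$$

for bounded continuous $f$. The ratio on the right is bounded in $L^2$ by Lemma 7. By uniform integrability, this identity also passes to the limit. ∎

### A.4 From one step to the whole trajectory

*Proof of Theorem 1.* Apply the construction of Section A.2 successively to the actual matrix $X$. Let $\mathbb P_t$ be the law of $(\omega_1,\dots,\omega_t,X)$. Define the probability measure

$$\mathbb S_t=\Pi_1(d\omega_1)\cdots\Pi_t(d\omega_t)\,\gamma_t(dX),$$

in which each factor depends on the preceding $\omega_s$. We claim that

$$d\mathbb P_t=Y_1\cdots Y_t\,d\mathbb S_t. \tag{20}$$

This is clear for $t=0$. If it holds at $t-1$, the conditional law of $X$ is absolutely continuous with respect to $\gamma_{t-1}$. The almost sure statements of Section A.2 therefore apply at step $t$. By Lemma 8, adjoining $\omega_t$ turns $\mathbb S_{t-1}$ into $Y_t\,\mathbb S_t$. The factor $Y_1\cdots Y_{t-1}$ does not involve $\omega_t$, so it carries over. This proves (20) and part 1.

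Let $\ell=Y_1\cdots Y_T$, and let $\mathcal R_t$ be the event $Y_t=\max_{s\le t}Y_s$. Then $\ell^3\le\sum_tY_t^{3T}\mathbf 1_{\mathcal R_t}$. On $\mathcal R_t$, the density in (20) is at most $Y_t^t$. By (17),

$$\int\ell^4\,d\mathbb S_T=\int\ell^3\,d\mathbb P_T\le\sum_{t\le T}\int Y_t^{3T+t}\,d\mathbb S_t\le TN^{32T^2}.$$

Let $\ell'$ be the density, with respect to $\Gamma$, of the $\omega$-marginal of $\mathbb S_T$. Under $\Gamma$ we have $\mathbb E|\omega_t|^3\le(N+1)^{3/2}$. Integrating one step at a time and using Lemma 8,

$$\int(\ell')^3\,d\Gamma\le\big(4\pi(N+1)\big)^{3T/2}\le N^{9T/2},$$

because $N\ge4$. Since $L=\ell'\,\mathbb E_{\mathbb S_T}[\ell\mid\omega]$, Jensen's inequality and Cauchy–Schwarz give

$$\int L^2\,d\Gamma\le\Big(\int\ell^4\,d\mathbb S_T\Big)^{1/2}\Big(\int(\ell')^3\,d\Gamma\Big)^{1/2}\le N^{20T^2}.$$

For $T=1$, the pointwise bound is Lemma 8 if the step is not idle. If it is idle, every input gives the correct iterate. We may then take $L=|\omega|/\mathbb E_\Gamma|\omega|$, which satisfies both bounds. ∎

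## Appendix B. Proofs for reweighted least squares

### B.1 Proof of Theorem 4

For fixed $n$, replace each $D_t$ by $D_t+\eta I$. The iterates (1) are continuous in $\eta\ge0$. Choose $\eta\in(0,1/n]$ so small that they move by at most $1/n$, except with probability $n^{-11}$. It suffices to analyze this modified algorithm, whose weights we again call $D_t$.

Apply Theorem 1 conditionally on $(\theta^*,\xi)$. By Jensen's inequality, (5) also holds for events in $(\theta^*,\xi,\omega)$, with the product law on the right.

Write $x\approx x'$ when $\|x-x'\|\le(\log n)^C/\sqrt n$, and use the same notation for scalars. Constants may depend on all fixed parameters, including $T$.

**A typical event.** Evaluate the population variables coordinatewise at $(\theta^*_i,g_{1,i},\dots,g_{T,i})$ or $(\xi_j,h_{1,j},\dots,h_{T,j})$. This gives $\bar w_t,\bar v_t,\bar u_t$ and a diagonal matrix $\bar D_t$. By (11) and induction, $W_t,V_t,U_t$ grow at most linearly in their arguments.

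Let $\mathcal G$ be the event that both of the following hold.

- Every entry of $\theta^*,\xi,\omega$ is at most $\log^2n$ in absolute value.
- The empirical average of each of the following is $\approx$ its mean: $\varphi(\Theta^*,\Theta_1,\dots,\Theta_T)$; all pairwise products among $\Theta^*,G_s,W_s,V_s$; all pairwise products among $\Xi,H_s,U_s$; and all $W_sW_{s'}/(1+\mathsf D_t)$.

These finitely many functions have at most quadratic growth. Under the product law, truncation and Hoeffding's inequality bound the probability of $\mathcal G^c$ by $e^{-\log^2n}$ for large $n$. By (5), its actual probability is at most $n^{-11}$.

On $\mathcal G$, we prove by induction that $(w_t,u_t,v_t)\approx(\bar w_t,\bar u_t,\bar v_t)$. The theorem then follows from the pseudo-Lipschitz property and Cauchy–Schwarz.

**An approximate solution.** Assume the claim for $s<t$. The population Gram matrices of the $W_s$ and of the $U_s$ are invertible, since $\sigma_s,\tau_s>0$. So the empirical Gram–Schmidt coefficients are $\approx$ their population values. Also, $P_{s-1}g_s\approx g_s$ and $Q_{s-1}h_s\approx h_s$ for $s\le t$, because $G_s$ and $H_s$ are orthogonal to the earlier variables.

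Equations (8) and (12) now show that $(\bar w_t,\bar u_t,\bar v_t)$ satisfies the first two lines of (6) up to errors $\approx0$. It satisfies the third line with $\bar D_t$ in place of $D_t$.

By (A2), for each coordinate $i$,

$$\big|(1+D_{t,ii})^{-1}-(1+\bar D_{t,ii})^{-1}\big|\le\eta+(\log n)^C\sum_{s<t}|v_{s,i}-\bar v_{s,i}|. \tag{21}$$

Here we use (A2) when the sum is at most one. Otherwise we bound the left side by one. Define

$$v'=(I+D_t)^{-1}(\bar v_t+\bar w_t+\theta^*),\qquad w'=D_tv'-\theta^*,\qquad u'=\bar u_t .$$

The vector $\bar v_t+\bar w_t+\theta^*=(I+\bar D_t)\bar v_t$ has entries of size $O(\log^2n)$, so (21) gives $v'\approx\bar v_t$. Since $v'+w'=\bar v_t+\bar w_t$, also $w'\approx\bar w_t$.

The right sides of the first two lines of (6) are Lipschitz near $(\bar w_t,\bar u_t)$, because $\|P\bar w_t\|\approx\sigma_t$ and $\|Q\bar u_t\|\approx\tau_t$. Thus $(w',u',v')$ satisfies those lines with errors at most $\varepsilon_n=(\log n)^C/\sqrt n$. It satisfies the third line exactly. By (12), $\langle h,u'\rangle$ and $\langle g,w'\rangle$ are bounded below by a positive constant.

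**Stability.** Put $\Delta w=w_t-w'$, $\Delta u=u_t-u'$ and $\delta=\|\Delta w\|+\|\Delta u\|$. Subtract the two systems. Pair the first line with $\Delta w$ and the second with $\Delta u$, and add. The terms containing $M$ cancel, leaving

$$\langle\Delta w,D_t^{-1}\Delta w\rangle+\lambda\|\Delta u\|^2+\mathcal C\le\varepsilon_n\delta, \tag{22}$$

where

$$\begin{aligned}
\mathcal C={}&\big(\langle h,u_t\rangle\|Pw'\|+\langle h,u'\rangle\|Pw_t\|\big)\big(1-\cos\angle(Pw_t,Pw')\big)\\
&+\big(\langle g,w_t\rangle\|Qu'\|+\langle g,w'\rangle\|Qu_t\|\big)\big(1-\cos\angle(Qu_t,Qu')\big).
\end{aligned}$$

Every term is nonnegative, because $z_t$ is feasible for (3). In an idle step, $\mathcal C=0$.

Let $\mathcal W=\operatorname{span}(w_1,\dots,w_{t-1},w')$. Write $\Delta w=e+e^\perp$ with $e\in\mathcal W$ and $e^\perp\perp\mathcal W$. Then

$$\|e^\perp\|^2=\|Pw_t\|^2\sin^2\angle(Pw_t,Pw')\le C\|Pw_t\|\,\mathcal C\le C(1+\delta)\varepsilon_n\delta .$$

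By (21), the matrix of the form $(I+D_t)^{-1}$ in the basis $w_1,\dots,w_{t-1},w'$ is $\approx\big(\kappa\mathbb E[W_sW_{s'}/(1+\mathsf D_t)]\big)_{s,s'\le t}$. This population matrix is positive definite. Since $(I+D_t)^{-1}$ is dominated by both $I$ and $D_t^{-1}$, (22) gives

$$c\|e\|^2\le\langle e,(I+D_t)^{-1}e\rangle\le2\varepsilon_n\delta+2\|e^\perp\|^2 .$$

Together with the bound on $\Delta u$ in (22), this yields $\delta^2\le C\varepsilon_n\delta(1+\delta)$. Hence $\delta\le2C\varepsilon_n$ for large $n$. The first line of (6) then gives $v_t\approx v'$, which completes the induction. ∎

### B.2 Proof of Corollary 5

Take $p\in[1/2,2)$ and define

$$\mathcal F(\theta)=\tfrac12|y-\Phi\theta|^2+\lambda\sum_if_p(\theta_i),\qquad f_p(x)=\frac{(x^2+\epsilon)^{p/2}}p .$$

For a sufficiently small $\beta=\beta(\kappa)>0$, the following hold with probability tending to one: $\|\Phi\|_{\rm op}\le C$; $|y|^2+|\theta^*|^2\le Cn$; and $|\Phi x|\ge|x|/2$ for every $2\beta d$-sparse vector $x$. The last is the Gaussian restricted isometry property (Baraniuk et al., 2008). We work on this event, on which $\mathcal F(\theta_1)\le Cd$ uniformly in $p$.

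**Curvature.** Each point of the sublevel set $\{\mathcal F\le\mathcal F(\theta_1)\}$ has at most $\beta d$ entries larger than $B$ in absolute value, for a constant $B$ independent of $p$. On a segment between two such points, all entries outside a set $S$ of size at most $2\beta d$ are therefore bounded by $B$. We have

$$f_p''(x)=(x^2+\epsilon)^{p/2-2}\big(\epsilon+(p-1)x^2\big).$$

This is at least $-C(1-p)_+$ everywhere. If $(1-p)B^2\le\epsilon/2$, it is also at least a constant $c>0$ on $[-B,B]$. So along the segment, every unit vector $x$ satisfies

$$x^\top\nabla^2\mathcal F\,x\ge|\Phi x|^2+\lambda c|x_{S^c}|^2-C(1-p)_+,\qquad |x_S|\le2|\Phi x|+C|x_{S^c}| .$$

Hence there are $p_0<1$ and $\mu>0$ such that $\nabla^2\mathcal F\succeq\mu I$ on all these segments whenever $p>p_0$.

**The contracting tail.** The function $s\mapsto(s+\epsilon)^{p/2}$ is concave. The IRLS step therefore minimizes a quadratic majorant of $\mathcal F$ that is tangent at $\theta_t$. Its Hessian is at most $\Lambda I$ for a constant $\Lambda>\mu$, so

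$$\mathcal F(\theta_{t+1})\le\mathcal F(\theta_t)-\frac{|\nabla\mathcal F(\theta_t)|^2}{2\Lambda}.$$

Let $\theta_\infty$ be a global minimizer of the coercive function $\mathcal F$. Strong convexity on the segment from $\theta_t$ to $\theta_\infty$ gives

$$\frac\mu2|\theta_t-\theta_\infty|^2\le\mathcal F(\theta_t)-\mathcal F(\theta_\infty)\le\frac{|\nabla\mathcal F(\theta_t)|^2}{2\mu}.$$

With $\varrho=1-\mu/\Lambda$, it follows that $|\theta_t-\theta_s|^2/d\le C\varrho^s$ for all $t\ge s$. Applying Theorem 4 to each fixed pair $(s,t)$ gives $\mathbb E(\Theta_t-\Theta_s)^2\le C\varrho^s$. Thus $\Theta_t$ converges geometrically in $L^2$.

For any fixed $T$, the supremum in the corollary is now at most its maximum over $t\le T$, plus $C\varrho^{T/2}$. That maximum tends to zero in probability by Theorem 4. Letting $T\to\infty$ finishes the proof. ∎
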